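# Learning Many Tasks Takes Exponentially Less Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the time needed to learn a representation shared by $n$ tasks. Baxter showed that $O(a+b/n)$ examples of each task suffice, a gain of at most $n$ over learning one task. Here the same law is shown to govern the *logarithm of the running time*. Take $n\ge C\ln d$ random symmetric Boolean functions of one unknown subset of $d$ inputs, under an arbitrary common input distribution. Up to polynomial factors, they can be learnt in time $2^{O(d/n)}$, and every statistical query learner needs $2^{\Omega(d/n)}$. One task costs $2^{\Omega(d/\ln d)}$, while $d/\ln d$ tasks can all be learnt in polynomial time. For a representation with $r$ outputs the exponent is $\Theta(d/n^{1/r})$. A corresponding law holds, up to a logarithm, for real weights and smooth output networks. One learner attains all the upper bounds, and it needs no ordering of the tasks.

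## 1 Introduction

Baxter [5] proposed that a learner should acquire its bias by training one internal representation on many related tasks. He measured the benefit by the *$n$-task gain*, the factor by which the number of examples per task falls, and placed it between $1$ and $n$. His analysis assumes that the empirical error can be minimised. This is often intractable for one task, and the problem for $n$ tasks has more parameters still. Here I show that the extra tasks can make learning exponentially faster, and determine the rate. The main example is the environment of Baxter's experiment, the symmetric Boolean functions, with the relevant inputs hidden.

The reason for the speed-up is that complicated functions can be the joint solution of simple equations. Let $g_1,\dots,g_n$ be functions of a hidden count $s\in\{0,\dots,d\}$. Writing any one of them as a polynomial typically takes degree about $d$. But the relation
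$$p_0(s)+p_1(s)g_1(s)+\dots+p_n(s)g_n(s)=0$$
imposes only $d+1$ conditions on the polynomials $p_i$, so it has many solutions of degree $O(d/n)$. Enough such relations determine the tasks. It turns out that a learner pays only for the complexity of the relations, and never has to find them. It is enough to correct the prediction for each task repeatedly, using the current predictions for the others.

Most later theory, such as [2, 14, 20], also counts examples. The efficient algorithms of [3, 4] save examples on tasks that are already tractable one at a time. Collins et al. [9] prove that gradient descent learns a nonlinear representation from many tasks with Gaussian inputs. They need more tasks than the representation has values. Hard functions are known to become easy when a teacher supplies a suitable sequence of subtasks [17], and known relations between outputs can reduce sample size [8]. A single symmetric function of a hidden subset was studied in [7]. Learning even one natural subclass in polynomial time would give a quasipolynomial learner for all ACC circuits [18]. I know of no earlier matching bounds on how the exponent of the running time falls with the number of tasks.

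Several tools are borrowed. The learner is a form of multicalibration boosting [12], using the degree-two tests of [11] and the random features of [16]. What is new is that these tests recover implicitly defined functions from separately labelled samples. The degree count above is familiar from interleaved codes [6] and multichannel deconvolution [15]. The lower bound follows the hidden-direction method of [10] and the second-moment argument of [19].

## 2 Learning Tasks from One Another

Let $X$ be a subset of the unit sphere of $\mathbb R^d$, and let $Y\ge1$. The tasks are distributions $P_1,\dots,P_n$ on $X\times[-Y,Y]$. Unless stated otherwise they have the same input distribution $D$. As in [5], each task is sampled separately, so an input carries only one label.

Let $h_i:X\to[-Y,Y]$ be the regression function $h_i(x)=\mathbb E_{P_i}[y\mid x]$. The noise is otherwise arbitrary. The *error* of $u:X\to\mathbb R^n$ is its excess squared loss,
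$$\operatorname{er}(u)=\frac1n\sum_{i=1}^n\mathbb E_{P_i}\,(u_i(x)-h_i(x))^2 .$$

A *statistical query* (SQ) learner [13] chooses a task $i$ and a function $\phi(x,y)\in[-1,1]$, and is told $\mathbb E_{P_i}\phi$ to within $\tau\le1$. If it makes $q\ge1$ queries, its *cost* is $q/\tau$. Running time counts real arithmetic operations, cosines and random draws. For $u\in\mathbb R^n$ write $\bar u=(1,u_1,\dots,u_n)$, indexed from $0$.

**Definition 1.** A function $F:X\to\mathbb C$ has *bandwidth* $\Lambda$ and *weight* $B$ if $F(x)=\int e^{\mathrm i\theta\cdot x}d\nu(\theta)$ for a complex measure $\nu$ of total variation at most $B$, supported on $\|\theta\|\le\Lambda$.

When functions are multiplied, their bandwidths add and their weights multiply.

**Definition 2.** The tasks $h=(h_1,\dots,h_n)$ are *$(\Lambda,B)$-implicit* if there is a complex matrix $A(x)$, whose entries have bandwidth $\Lambda$ and weights summing to at most $B$, such that for all $x\in X$ and $u\in\mathbb R^n$,
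$$A(x)\bar h(x)=0\qquad\text{and}\qquad\|A(x)\bar u\|\ge\|u-h(x)\| .$$

The rows of $A$ are the relations. The tasks themselves may need a far larger bandwidth than $\Lambda$.

**The learner.** Put $R^2=1+nY^2$ and start with $u\equiv0$. Each round has three steps.

1. Draw $\chi(x)=\cos(\omega\cdot x+\beta)$, with $\omega\sim N(0,2\Lambda I)$ and $\beta$ uniform on $[0,2\pi]$.
2. Form an estimate $\hat\Gamma$ of the $n\times(n+1)$ matrix
$$\Gamma_{ij}=\mathbb E_{P_i}\big[(y-u_i(x))\,\bar u_j(x)\,\chi(x)\big].$$
3. Replace $u(x)$ by $u(x)+R^{-2}\chi(x)\hat\Gamma\bar u(x)$, and clip each coordinate to $[-Y,Y]$.

Row $i$ of $\Gamma$ needs labels from task $i$ only. Each round adds one layer to a residual network whose state is shared by all the tasks.

**Theorem 1.** *Let $\Lambda,B\ge1$ and $0<\varepsilon<1$. If $h$ is $(\Lambda,B)$-implicit then, for every $D$, the learner achieves $\mathbb E\operatorname{er}(u)\le\varepsilon/n$. Its time, number of examples and SQ cost are at most*
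$$e^{O(\Lambda)}\operatorname{poly}(d,n,B,Y,1/\varepsilon).$$
*It needs to know only $\Lambda,B,Y$ and $\varepsilon$.*

In particular, every individual task has expected error at most $\varepsilon$.

*Proof.* Put $\lambda=2\Lambda$. For $\|x\|=1$, shifting the mean of the Gaussian gives
$$e^{\mathrm i\theta\cdot x}=\mathbb E_\omega\big[\alpha(\omega)e^{\mathrm i\omega\cdot x}\big],\qquad \alpha(\omega)=\exp\Big(\frac\lambda2+\frac{\theta\cdot\omega}\lambda-\frac{\|\theta\|^2}{2\lambda}\Big).$$
If $\|\theta\|\le\lambda$ then $\mathbb E\alpha^2=e^{\lambda+\|\theta\|^2/\lambda}\le e^{2\lambda}$. For any bounded real $\xi(x)$ we also have $|\mathbb E_D\,\xi e^{\mathrm i\omega\cdot x}|^2=2\,\mathbb E_\beta(\mathbb E_D\,\xi\chi)^2$. Cauchy–Schwarz therefore gives
$$|\mathbb E_D\,\xi e^{\mathrm i\theta\cdot x}|\le\sqrt2\,e^{2\Lambda}\big(\mathbb E_\chi(\mathbb E_D\,\xi\chi)^2\big)^{1/2}\qquad(\|\theta\|\le2\Lambda).\tag{1}$$

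Let $\Phi(u)=\mathbb E_D\|u-h\|^2=n\operatorname{er}(u)$. Since $A\bar h=0$, at every $x$ we have
$$\|u-h\|^2\le\|A\bar u\|^2=(\bar u-\bar h)^TA^*A\,\bar u=\sum_{i\ge1,\;j\ge0}(u_i-h_i)\,\bar u_j\,(A^*A)_{ij}.$$
The entries of $A^*A$ have bandwidth $2\Lambda$ and total weight at most $B^2$. Take expectations and apply (1) with $\xi=(h_i-u_i)\bar u_j$, for which $\mathbb E_D\,\xi\chi=\Gamma_{ij}$. This yields
$$\Phi(u)\le H\big(\mathbb E_\chi\|\Gamma\|_F^2\big)^{1/2},\qquad H=\sqrt2B^2e^{2\Lambda}.\tag{2}$$

Clipping cannot increase $\Phi$, and $\|\bar u\|\le R$. So the next iterate $u'$ satisfies
$$\Phi(u')\le\Phi(u)-\frac{2\langle\Gamma,\hat\Gamma\rangle-\|\hat\Gamma\|_F^2}{R^2}=\Phi(u)-\frac{\|\Gamma\|_F^2-\|\hat\Gamma-\Gamma\|_F^2}{R^2}.$$
Put $\eta=\varepsilon^2/(8H^2)$. The entries of $\Gamma$ are means of variables bounded by $2Y^2$. Fresh examples or queries therefore give $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le\eta$ at cost $\operatorname{poly}(n,Y,1/\eta)$. By (2) and Jensen's inequality,
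$$\mathbb E\Phi(u')\le\mathbb E\Phi(u)-R^{-2}\big((\mathbb E\Phi(u))^2/H^2-\eta\big).$$

Initially $\Phi\le R^2$. While $\mathbb E\Phi\ge\varepsilon/2$, it falls by at least $\eta/R^2$ per round. Otherwise it rises by at most $\eta\le\varepsilon/2$. Hence $\mathbb E\Phi\le\varepsilon$ after $\lceil R^4/\eta\rceil$ rounds. Evaluating $u$ takes $O(d+n^2)$ operations per layer, which gives the time bound. ∎

## 3 Learning Symmetric Boolean Functions

Fix an integer $r\ge1$. From now on $c$ and $C$ denote positive constants that may change from line to line. They, and the degrees of all polynomials, depend only on $r$.

The inputs are $x\in\{0,1\}^d$ with $d\ge2$, placed on the sphere by $x\mapsto(2x-\mathbf 1)/\sqrt d$. The internal representation is $x\mapsto Wx$ for an unknown $W\in\{0,1\}^{r\times d}$. It counts the ones in each of $r$ hidden subsets, so it takes values in $Z=\{0,\dots,d\}^r$. Put $K=|Z|$. The tasks are
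$$h_i(x)=g_i(Wx),\qquad g=(g_1,\dots,g_n):Z\to\{\pm1\}^n.$$
For $r=1$ these are the symmetric functions of a hidden subset.

**Theorem 2.** *Choose $g_1,\dots,g_n$ independently and uniformly. If $n\ge C\ln d$, then (i) and (ii) hold with probability at least $1-e^{-cn}$.*

*(i) For every $W$, every $D$ and any bounded noise, the learner of section 2 reaches expected error $\varepsilon$ on each task with time and SQ cost at most*
$$2^{Cd/n^{1/r}}\operatorname{poly}(d,n,Y,1/\varepsilon).$$
*It is not told $W$, $D$ or $g$.*

*(ii) Any SQ learner with expected error at most $1/4$ for every $W$ and $D$ has cost at least*
$$c\,d^{-r}\,2^{cd/n^{1/r}},$$
*even if it is told $g$ and there is no noise.*

*For every $n\ge1$, the following holds with probability at least $1-1/d$.*

*(iii) If each task may have its own input distribution, the lower bound in (ii) holds with exponent $cd/(\ln dn)^{1/r}$.*

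For $r=1$, then, the logarithm of the cost has the form $a+b/n$. Here $a$ is logarithmic, and $b$ is proportional to the number of weights in the representation. Part (iii) with $n=1$ shows that one task costs $2^{\Omega(d/\ln d)}$. Under the very input distribution that makes it hard, the same task is learnt in polynomial time once $d/\ln d$ others are added. Part (iii) also shows that the common input distribution cannot be dropped, although Baxter's gain in examples does not need it.

Part (i) is proved in this section and the lower bounds in the next. The upper bound uses only the following property of $g$.

**Definition 3.** Let $\ell$ be a positive integer. The map $g$ is *$\ell$-diverse* if, for every box $J\subseteq Z$ with at most $\ell$ points along each axis and every $v\in\mathbb R^J$,
$$\tfrac12\|v\|\le n^{-1/2}\Big\|\sum_{s\in J}v_s\,g(s)\Big\|\le2\|v\|.$$

Thus inside a small box, the indicator of any value of the representation is a linear combination of the tasks. The next lemma joins these local combinations using slowly varying coefficients.

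**Lemma 1.** *If $g$ is $\ell$-diverse, there are functions $\lambda_z:Z\to\mathbb R^n$, for $z\in Z$, with*
$$\langle\lambda_z(s),g(s)\rangle=\mathbf 1[s=z].$$
*For every $W$, the coordinates of $\lambda_z(Wx)$ have bandwidth $Cd/\ell$ and total weight at most $C\sqrt K$.*

*Proof.* For $k\in\mathbb Z^r$ let $\mu(k)=\prod_\rho\max(1,|k_\rho|-1)^{-2}$. This is summable, so there is an integer $k_0=k_0(r)$ with
$$\sum_{\|k\|_\infty>k_0}\mu(k)\le2^{-r-3}.$$
Put $w=\ell/(2k_0+1)$ and partition $Z$ into the cells $J_a=Z\cap w(a+[0,1)^r)$, for $a\in\mathbb Z^r$. Only nonempty cells are used, and there are at most $K$ of them. Define
$$\varphi_a(s)=\prod_{\rho=1}^r\operatorname{sinc}^2(s_\rho/w-a_\rho),\qquad\operatorname{sinc}t=\frac{\sin t}t .$$
Then $\varphi_a\ge2^{-r}$ on $J_a$, and $0\le\varphi_a\le\mu(b-a)$ on $J_b$.

For $v\in\mathbb R^Z$ let $y_a=n^{-1/2}\sum_s\varphi_a(s)v_sg(s)$. The cells with $\|b-a\|_\infty\le k_0$ form a box with at most $\ell$ points along each axis. Apply the lower bound of Definition 3 to that box, and the upper bound to each remaining cell:
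$$\|y_a\|+2\sum_{\|b-a\|_\infty>k_0}\mu(b-a)\|v_{J_b}\|\ge2^{-r-1}\|v_{J_a}\|.$$
Take Euclidean norms over $a$ and use Young's convolution inequality. This gives
$$\Big(\sum_a\|y_a\|^2\Big)^{1/2}\ge2^{-r-2}\|v\|.$$

So the map $v\mapsto(y_a)$ has a left inverse of norm at most $2^{r+2}$. Its row $z$ consists of vectors $\beta_{za}\in\mathbb R^n$ with $\sum_a\|\beta_{za}\|^2\le4^{r+2}$ and $\sum_a\langle\beta_{za},y_a\rangle=v_z$. Put
$$\lambda_z(s)=n^{-1/2}\sum_a\varphi_a(s)\beta_{za}.$$
Taking $v$ to be the indicator of $s$ proves the required identity.

Finally, $\operatorname{sinc}^2$ is the Fourier transform of a probability measure on $[-2,2]$. As a function on the sphere, $e^{\mathrm i\theta\cdot Wx}$ has weight $1$ and bandwidth $\frac12\sqrt d\,\|W^T\theta\|\le\frac12d\|\theta\|_1$. Hence $\varphi_a(Wx)$ has weight $1$ and bandwidth $rd/w$. The total weight of $\lambda_z(Wx)$ is at most $\sum_a\|\beta_{za}\|\le2^{r+2}\sqrt K$. ∎

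**Lemma 2.** *If $g$ is $\ell$-diverse then, for every $W$, the tasks are $(C+Cd/\ell,\ \operatorname{poly}(d,n))$-implicit.*

*Proof.* Let
$$\Delta_z(s)=3d^2\sum_{\rho=1}^r\Big(1-\cos\frac{s_\rho-z_\rho}d\Big).$$
This vanishes at $s=z$. It is at least $1$ elsewhere on $Z$, since $1-\cos t\ge t^2/3$ for $|t|\le1$. The function $\Delta_z(Wx)$ has bandwidth $1$ and weight $6rd^2$.

Write $s=Wx$ and $f_z=\langle\lambda_z(s),u\rangle$. Consider the following linear forms in $\bar u$:
$$\Delta_z(s)f_z\quad(z\in Z),\qquad\sum_zf_z-1,\qquad u_i-\sum_zg_i(z)f_z\quad(1\le i\le n).$$
By Lemma 1 they all vanish at $u=g(s)$.

Conversely, suppose they all have modulus at most $\varrho$. The first family gives $|f_z|\le\varrho$ for $z\ne s$. The second then gives $|f_s-1|\le K\varrho$, and the third gives $|u_i-g_i(s)|\le2K\varrho$. So these forms, multiplied by $2K\sqrt n$, can be taken as the rows of $A$. ∎

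*Proof of Theorem 2(i).* An $n\times k$ matrix of independent signs has all its singular values within $C\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-ct^2}$ [21, Theorem 5.39]. Take $\ell=\lfloor(c_0n)^{1/r}\rfloor$ for a small constant $c_0$. Apply the bound to the $K$ boxes $Z\cap(s+[0,\ell)^r)$, for $s\in Z$. It follows that $g$ is $\ell$-diverse with probability at least $1-2Ke^{-cn}$. Now use Lemma 2 and Theorem 1. ∎

The bias acquired in this way carries over to novel tasks, which need not be random.

**Corollary 1.** *With the probability and time bound of Theorem 2(i), one can learn a representation $\hat f$ with the following property. Any novel task with input distribution $D$, whose regression function depends only on $Wx$, is learnt to expected error $\varepsilon$ by a look-up table on $\hat f$, from $m=\lceil4Y^2K/\varepsilon\rceil$ examples.*

*Proof.* The map $g$ is injective with probability at least $1-K^22^{-n}$. Let $\hat f=\operatorname{sign}u$. Then $\Pr_D[\hat f(x)\ne g(Wx)]\le\Phi(u)$.

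The table predicts the mean label in each cell, and $0$ in an empty cell. Suppose first that the cells are the true values of $g(Wx)$. If a cell of probability $p$ receives $N$ examples, its expected squared error is at most $\mathbb E[2Y^2/(N+1)]\le2Y^2/(mp)$. The total error is thus at most $2Y^2K/m\le\varepsilon/2$.

Using $\hat f$ instead changes the prediction only if $\hat f$ is wrong on a training input or on the test input. This adds at most $4Y^2(m+1)\,\mathbb E\Phi(u)$, which Theorem 1 makes at most $\varepsilon/2$. ∎

For example, after $d/\ln d$ random symmetric tasks, the noisy parity of the hidden subset is learnt in polynomial time from $O(d/\varepsilon)$ examples of its own. Outside a set of small probability, $\hat f$ merges exactly those inputs that have the same count. Baxter observed this kind of collapse in his experiment as $n$ grew.

## 4 Learning from Too Few Tasks

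In this section $g:\mathbb Z^r\to[-Y,Y]^n$ has period $M$ in each coordinate, and $K=M^r$. Diversity says that the vectors $g(s)$ in a small box are nearly orthogonal. The lower bound uses the fact that, in a box larger by a constant factor, they surround the origin.

**Definition 4.** The map $g$ is *$\ell$-balanced* if, for every cube $J$ of $\ell^r$ lattice points and every $v\in\mathbb R^n$,
$$\tfrac14\|v\|\le\operatorname*{avg}_{s\in J}\ \langle v,g(s)\rangle_+\le\|v\|.$$

**Lemma 3.** *Let the values $g_i(s)$ in one period be independent uniform signs, or independent standard Gaussians. If $\ell\le M$ and $\ell^r\ge Cn$, then $g$ is $\ell$-balanced with probability at least $1-2Ke^{-c\ell^r}$.*

*Proof.* Fix $J$ and call the average $\Psi(v)$. For a unit vector $v$, the variable $\langle v,g(s)\rangle$ is symmetric and subgaussian, with variance $1$ and fourth moment at most $3$. Hölder's inequality gives $1/(2\sqrt3)\le\mathbb E\Psi(v)\le1/2$. Also $|\Psi(v)-\mathbb E\Psi(v)|\le0.01$ except with probability $2e^{-c\ell^r}$.

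Take a union bound over a $0.01$-net of the sphere with at most $300^n$ points. Since $\Psi$ is subadditive and positively homogeneous, its maximum on the sphere is at most $0.51/0.99<0.52$. Its minimum is then at least $0.278-0.0052>1/4$. Up to periodicity there are $K$ cubes. ∎

The frequencies of $M$-periodic functions lie in $(2\pi/M)\mathbb Z^r\cap(-\pi,\pi]^r$. Put $\vartheta=1/(101r\ell)$, and call a frequency $\theta$ *low* if $\|\theta\|_\infty\le\vartheta$. The next lemma finds a density that hides both itself and all the tasks from low frequencies.

**Lemma 4.** *If $g$ is $\ell$-balanced, there is an $M$-periodic $\psi\ge0$ on $\mathbb Z^r$ such that the Fourier coefficients of $\psi-1,\ \psi g_1,\dots,\psi g_n$ vanish at every low frequency, including zero.*

*Proof.* Let $p_0$ and $p=(p_1,\dots,p_n)$ range over real trigonometric polynomials with low frequencies. We need $\psi\ge0$ such that, for all of them,
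$$\operatorname*{avg}_s\ \psi(s)\big(p_0(s)-\langle p(s),g(s)\rangle\big)=\operatorname*{avg}_s\ p_0(s),$$
where the averages are over a period. By Farkas' lemma it is enough to prove the following: if $\langle p(s),g(s)\rangle\le p_0(s)$ at every lattice point, then the constant term of $p_0$ is nonnegative.

Assume this inequality. For $t\in\mathbb R^r$ define, with $\alpha$ a multi-index,
$$\mathcal E(t)=\sum_{\alpha\ne0}\frac{\ell^{|\alpha|}}{\alpha!}\big(|\partial^\alpha p_0(t)|+2\|\partial^\alpha p(t)\|\big).$$
Let $J$ be the set of lattice points in $t+[0,\ell)^r$. For $s\in J$,
$$\langle p(t),g(s)\rangle\le p_0(t)+e_s,\qquad e_s=|p_0(s)-p_0(t)|+|\langle p(s)-p(t),g(s)\rangle|.\tag{3}$$
Balance implies $\operatorname{avg}_J|\langle v,g(s)\rangle|\le2\|v\|$ for every $v$. Applying this to each term of the Taylor series at $t$ gives $\operatorname{avg}_Je_s\le\mathcal E(t)$.

Average the positive parts of (3) over $J$, and then average (3) itself. By balance, at every $t$,
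$$\tfrac14\|p\|\le(p_0)_++\mathcal E\qquad\text{and}\qquad-p_0\le\|p\|+\mathcal E.$$
Hence $\|p\|\le4|p_0|+4\mathcal E$, and the negative part of $p_0$ satisfies $(p_0)_-\le5\mathcal E$.

Bernstein's inequality in $L^1$ states that a trigonometric polynomial $F$ with frequencies in $[-\vartheta,\vartheta]$ satisfies $\int|F'|\le\vartheta\int|F|$ over a period [22, Chapter X]. It extends to partial derivatives by Fubini's theorem. It extends to the Euclidean norm of a vector-valued polynomial by averaging over Gaussian projections. Integrating over $[0,M]^r$, we obtain
$$\int\mathcal E\le(e^{r\ell\vartheta}-1)\int(|p_0|+2\|p\|)\le\frac1{100}\Big(9\int|p_0|+8\int\mathcal E\Big).$$
So $\int\mathcal E\le\frac1{10}\int|p_0|$, and therefore $\int p_0=\int|p_0|-2\int(p_0)_-\ge0$. ∎

**Theorem 3.** *Let $g$ be $\ell$-balanced, with $\|g(s)\|^2\ge n/2$ for all $s$. Consider tasks on $\{0,1\}^d$ with labels $\pm Y$ and regression functions $g_i(Wx)$. Any SQ learner with expected error at most $1/4$ for all $W\in\{0,1\}^{r\times d}$ and all $D$ has cost at least*
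$$c\,2^{cd/\ell}/(KY^2).$$
*If $g$ is $\pm1$-valued and the tasks may have different input distributions, it is enough that each $g_i$ is $\ell$-balanced on its own.*

*Proof.* Put $k=\lceil2\pi/\vartheta\rceil$, $T=\lfloor d/(rk)\rfloor$ and $\zeta=5K2^{-T/16}$. Note that $T\ge cd/\ell-1$. We may assume $\zeta<1$, since otherwise the bound is trivial. In particular $T\ge16$.

*The hard tasks.* Choose $rT$ disjoint blocks of $k$ inputs, indexed by $\rho\le r$ and $j\le T$, and set any other inputs to zero. Block $(\rho,j)$ holds a number $a_{\rho j}\in\{0,\dots,k-1\}$ in unary. Under the reference distribution $P_0$ these numbers are independent and uniform, and $y$ is an independent uniform element of $\{\pm Y\}$. For $\vartheta\le|\theta|\le\pi$,
$$|\mathbb E_0\,e^{\mathrm i\theta a_{\rho j}}|\le\frac1{k|\sin(\theta/2)|}\le\frac12.\tag{4}$$

Each $\sigma\subseteq\{1,\dots,T\}$ defines a matrix $W_\sigma$ with $(W_\sigma x)_\rho=\sum_{j\in\sigma}a_{\rho j}$. By Hoeffding's inequality, a Hamming ball of radius $T/4$ contains at most a fraction $e^{-T/8}$ of all subsets. Pack greedily, starting from the empty set and then discarding it. This gives a family $\Sigma$ of at least $e^{T/8}-1\ge2^{T/8}$ sets whose sizes and pairwise distances are all at least $T/4$.

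Take $\psi$ from Lemma 4. With $s=W_\sigma x$, let
$$\xi_{i\sigma}(x,y)=\psi(s)-1+\psi(s)g_i(s)\,y/Y^2.$$
Let $P_{i\sigma}$ have density proportional to $1+\xi_{i\sigma}$ with respect to $P_0$. Its regression function is $g_i(W_\sigma x)$. Its input density is proportional to $\psi(W_\sigma x)$, which does not depend on $i$.

*Their correlations.* Since $\psi\ge0$ has mean $1$, for each $y$ the function $\xi_{i\sigma}$ is a sum of at most $2K$ characters of $s$ with coefficients of modulus at most $1$. None has low frequency. Thus $|\xi_{i\sigma}|\le2K$. By (4), averaging $\xi_{i\sigma}$ over the blocks indexed by any $I\subseteq\sigma$ leaves a function bounded by $2K2^{-|I|}$.

For distinct $\sigma,\sigma'\in\Sigma$, one of $\sigma\setminus\sigma'$ and $\sigma'\setminus\sigma$ has at least $T/8$ elements. Therefore
$$|\mathbb E_0\,\xi_{i\sigma}|\le2K2^{-T/4}<1,\qquad|\mathbb E_0\,\xi_{i\sigma}\xi_{i\sigma'}|\le4K^22^{-T/8}.$$
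The first bound shows that $P_{i\sigma}$ is well defined.

For any query $\phi$, choosing signs and applying Cauchy–Schwarz gives
$$\operatorname*{avg}_{\sigma\in\Sigma}|\mathbb E_0\,\phi\,\xi_{i\sigma}|\le\max_\pm\Big\|\operatorname*{avg}_{\sigma\in\Sigma}\pm\xi_{i\sigma}\Big\|_{L^2(P_0)}\le2K\big(|\Sigma|^{-1}+2^{-T/8}\big)^{1/2}\le3K2^{-T/16}.$$
Also $\mathbb E_{i\sigma}\phi-\mathbb E_0\phi=\mathbb E_0[\phi\,\xi_{i\sigma}]-\mathbb E_0[\xi_{i\sigma}]\,\mathbb E_{i\sigma}\phi$. Hence
$$\operatorname*{avg}_{\sigma\in\Sigma}|\mathbb E_{i\sigma}\phi-\mathbb E_0\phi|\le\zeta.\tag{5}$$

*The oracle.* Answer each query with $\mathbb E_0\phi$ when this is within tolerance, and exactly otherwise. Fix the learner's randomness, and assume without loss that its output is clipped to $[-Y,Y]$. Let $u^0$ be its output when every answer is $\mathbb E_0\phi$. By (5) and Markov's inequality, the actual output $u$ equals $u^0$ for all but a fraction $q\zeta/\tau$ of the sets $\sigma$.

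Apply (5) to $\phi=u_i^0(x)y/Y^2$, which has mean zero under $P_0$. This gives
$$\operatorname*{avg}_\sigma\ \mathbb E_{i\sigma}[u_i(x)y]\le Y^2(\zeta+q\zeta/\tau)\le2Y^2\zeta q/\tau.$$
Expanding the square in the definition of the error, and using $\|g\|^2\ge n/2$, we get
$$\operatorname*{avg}_\sigma\operatorname{er}(u)\ge\tfrac12-4Y^2\zeta q/\tau.$$
Error at most $1/4$ therefore forces $q/\tau\ge1/(16Y^2\zeta)$, as required.

For the last assertion, apply Lemma 4 to each $g_i$ separately and use the resulting $\psi_i$ for task $i$. The bound (5) concerns one task at a time, and $g_i^2=1$, so the argument is unchanged. ∎

*Proof of Theorem 2(ii) and (iii).* Extend $g$ with period $M=d+1$ and take $Y=1$, so that there is no noise. For (ii), apply Lemma 3 and Theorem 3 with $\ell=\lceil(Cn)^{1/r}\rceil$. For (iii), apply Lemma 3 to each task separately with $\ell=\lceil(C\ln dn)^{1/r}\rceil$, and use the last assertion of Theorem 3. In either case the bound is trivial if $\ell>M$. ∎

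Two reductions, both for $r=1$, give conditional lower bounds for arbitrary algorithms.

*A fixed number of random tasks.* Fix $n$ and let $k=\lfloor(\log_2d)/(2n)\rfloor$. There are $\Omega(d/k)$ disjoint runs $s_0,\dots,s_0+k$ below $d/2$. On each, with probability at least $2^{-n}d^{-1/2}$, every task satisfies $g_i(s_0+j)=(-1)^j$. So such a run exists with probability tending to one.

Fix $s_0$ relevant inputs to $1$, and let $\lfloor d/2\rfloor$ other inputs be uniform, with $k$ of them relevant. Every task is now the same $k$-sparse parity. Flipping labels with probability $1/4$ and then doubling them preserves the regression function. A polynomial-time learner for fixed $n$ would therefore learn noisy $\Theta(\ln d)$-sparse parities in polynomial time, which is conjectured to be impossible.

*Diverse tasks.* Let $\ell$ be prime, and let $g$ be $\ell$-diverse with period $\ell$. A random periodic $g$ with $n\ge C\ell$ will do. Suppose we receive pairs $(a,v)$ with $a$ uniform in $\mathbb F_\ell^N$, where $v=a\cdot\sigma$ with probability $1/2$ and $v$ is uniform otherwise.

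Write each $2^ka_j\bmod\ell$, for $0\le k<\lceil\log_2\ell\rceil$, in unary in its own block of $\ell$ inputs. Let that block be relevant when bit $k$ of $\sigma_j$ is $1$. Then $Wx\equiv a\cdot\sigma\pmod\ell$, and the label $2g_i(v)-\operatorname{avg}g_i$ has conditional mean $g_i(Wx)$. The $\ell$ values of $g$ are at least $\sqrt{n/2}$ apart, so the one nearest to $u(x)$ reveals $a\cdot\sigma$ except with probability $8\operatorname{er}(u)$.

Here $d/\ell=N\lceil\log_2\ell\rceil$. If such noisy linear equations need time $2^{N^{1-o(1)}}$ for $\ell\le\operatorname{poly}(N)$, then no algorithm improves the exponent $d/\ell$ of Lemma 2 and Theorem 1 to $(d/\ell)^{1-\Omega(1)}$.

## 5 Learning Representations with Smooth Output Networks

The law does not depend on the representation taking finitely many values. Let $X$ be the whole unit sphere, and let $W\in\mathbb R^{r\times d}$ have rows of norm at most $1$. For an integer $L\ge2$ put $\Omega=\{-L,\dots,L\}^r$ and $K=|\Omega|$. The tasks are $h_i(x)=g_i(Wx)$, where
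$$g_i(z)=K^{-1/2}\sum_{\omega\in\Omega}a_{i\omega}\big(\cos(\omega\cdot z)+\sin(\omega\cdot z)\big)$$
and the $a_{i\omega}$ are independent standard Gaussians. Each output network thus has one hidden layer of sinusoidal nodes. Let $Y\ge1$ bound the labels and all the functions $|g_i|$.

**Theorem 4.** *If $n\ge C\ln L$, the following hold with probability at least $1-1/L$.*

*(i) For every $W$ and $D$, the learner of section 2 reaches expected error $\varepsilon$ on each task with time and SQ cost at most*
$$2^{CL(\ln L/n)^{1/r}}\operatorname{poly}(d,n,L,Y,1/\varepsilon).$$

*(ii) If $d\ge L$, any SQ learner with expected error at most $1/4$ for every $W$, every $D$ and all bounded noise has cost at least $c\,2^{cL/n^{1/r}}/(KY^2)$.*

*Proof.* (i) Put $t=\lceil6L(C_1\ln L/n)^{1/r}\rceil$ for a large constant $C_1$. The hypothesis on $n$ ensures $1\le t\le L$. The main step is to show that every $e^{\mathrm ik\cdot z}$ with $k\in\Omega$ is a combination of the tasks whose coefficients have degree $t$.

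*One task.* Drop the index $i$ and write $\sqrt K\,g(z)=\sum_\omega\gamma_\omega e^{\mathrm i\omega\cdot z}$. Here
$$\gamma_\omega=\tfrac{1-\mathrm i}2a_\omega+\tfrac{1+\mathrm i}2a_{-\omega}$$
on $\Omega$, and $\gamma_\omega=0$ elsewhere. For $\omega,\omega'\in\Omega$ we have $\mathbb E\gamma_\omega\overline{\gamma_{\omega'}}=\mathbf 1[\omega=\omega']$. For integer vectors with $\|j\|_\infty\le t$ and $\|k\|_\infty\le L+t$, define
$$\beta_j=\prod_\rho(t+1-|j_\rho|),\qquad N_k=\sum_{j:\,k-j\in\Omega}\beta_j,\qquad U_{kj}=\sqrt{\beta_j/N_k}\;\gamma_{k-j}.$$
Then $\mathbb E\,UU^*=I$. The matrix $\mathbb E\,U^*U$ is diagonal, with entries $\beta_j\sum_{k\in j+\Omega}1/N_k$.

These entries factor over the coordinates, so consider one coordinate and, by symmetry, $j\ge0$. If $|k|\le L$ then $N_k\ge(t+1)(t+2)/2$. The remaining $k$ are $L+1,\dots,L+j$. For them $N_k=p(p+1)/2$, with $p$ running from $t$ down to $\beta_j$, so their reciprocals sum to at most $2/\beta_j$. The factor is therefore at most $2(2L+1)/(t+2)+2\le6L/t$. Hence
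$$\mathbb E\,U^*U\preceq\kappa I,\qquad\kappa=(6L/t)^r\le n/(C_1\ln L).$$

Write $U=\sum_\omega a_\omega U_\omega$ with fixed matrices $U_\omega$, and put $V=UU^*$. Let $S_{\omega\omega'}$ be the Hermitian part of $F=U_\omega U_{\omega'}^*$, so that $S_{\omega\omega'}^2\preceq\frac12(FF^*+F^*F)$. The Gaussian fourth-moment formula gives
$$\mathbb EV^2=I+2\sum_{\omega,\omega'}S_{\omega\omega'}^2\preceq I+2\sum_\omega U_\omega(\mathbb E\,U^*U)U_\omega^*\preceq3\kappa I.$$
Since $V\succeq0$, it follows that $\mathbb Ee^{-\theta V}\preceq(1-\theta+\frac32\kappa\theta^2)I$ for all $\theta\ge0$.

*All the tasks.* For independent copies $V_i$ of an $N\times N$ Hermitian matrix, the Ahlswede–Winter inequality [1] states that
$$\mathbb E\operatorname{tr}e^{-\theta\sum_iV_i}\le N\|\mathbb Ee^{-\theta V}\|^n.$$
Take $\theta=1/(6\kappa)$ and apply Markov's inequality. Then $\sum_iV_i\succeq\frac n2I$, except with probability at most $(4L+1)^re^{-n/(24\kappa)}\le1/(2L)$.

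On this event the matrix formed by placing the $n$ copies of $U$ side by side has a right inverse of norm at most $\sqrt2$. Apply it to the $k$th basis vector divided by $\sqrt{N_k}$, and call the result $(v_{ij})$. Its norm is at most $\sqrt2$. Comparing Fourier coefficients gives
$$\sum_i\lambda_{ki}(z)g_i(z)=e^{\mathrm ik\cdot z},\qquad\lambda_{ki}(z)=\sum_jv_{ij}\sqrt{K\beta_j}\;e^{\mathrm ij\cdot z}.$$

*The relations.* Write $z=Wx$ and $f_k=\sum_i\lambda_{ki}(z)u_i$. Let $e_\rho$ be the $\rho$th unit vector, and consider the forms
$$f_0-1,\qquad f_{k+e_\rho}-e^{\mathrm iz_\rho}f_k\quad(k,\,k+e_\rho\in\Omega),\qquad u_i-K^{-1/2}\sum_{k\in\Omega}\gamma_{ik}f_k.$$
They all vanish at $u=g(z)$.

Suppose they all have modulus at most $\varrho$. Following a lattice path from $0$ to $k$ gives $|f_k-e^{\mathrm ik\cdot z}|\le(1+rL)\varrho$. The Fourier coefficients $K^{-1/2}\gamma_{ik}$ are bounded by $Y$, so $|u_i-g_i(z)|\le(1+KY(1+rL))\varrho$. After rescaling, these forms show that the tasks are $(rt+1,\operatorname{poly}(n,L,Y))$-implicit. Theorem 1 now applies.

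(ii) Let $M=2L+1$. The covariance of $g_i(z)$ and $g_i(z')$ is $K^{-1}\sum_\omega\cos(\omega\cdot(z-z'))$. So the values $g_i(2\pi s/M)$, for lattice points $s$ in one period, are independent standard Gaussians.

Put $\ell=\lceil(Cn)^{1/r}\rceil$ and $d'=\lfloor M/(2\pi)\rfloor<d$. The bound is trivial if $\ell>M$ or $d'=0$. Otherwise, by Lemma 3 and the chi-squared tail bound, the map $s\mapsto g(2\pi s/M)$ satisfies the hypotheses of Theorem 3 except with probability $3Ke^{-cn}\le1/(2L)$.

Embed $\{0,1\}^{d'}$ in the sphere by
$$x\mapsto\hat x=\big(x,\sqrt{d'-\|x\|^2},0,\dots,0\big)/\sqrt{d'}.$$
Given $W'\in\{0,1\}^{r\times d'}$, let $W=2\pi\sqrt{d'}M^{-1}(W',0)$. Its rows have norm at most $1$, and $W\hat x=2\pi W'x/M$. Theorem 3 in dimension $d'$ completes the proof. ∎

## 6 Conclusion

Learning $n$ tasks together can divide the exponent of the running time by $n$. For random symmetric functions of $r$ hidden counts the exponent is $\Theta(d/n^{1/r})$, and smooth output networks obey the corresponding law up to a logarithm. The upper bounds rest on Theorem 1: tasks that share an input distribution are no harder to learn than the linear relations that determine them.

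The results have limits. The unconditional lower bounds are for statistical queries, and their input distributions are chosen with knowledge of the output functions. The constants in the exponents are not matched, and the tight law requires $n\ge C\ln d$. The bound on the learner's sample size has the same exponential form as its running time. Whether this running time can be achieved with only $O(a+b/n)$ examples per task remains open.
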